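# Global well-posedness and optimal control of a nonlinear kinetic Fokker-Planck equation for large data without vacuum

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controlled kinetic flocking equation with density dependent diffusion is studied on the whole space, for weighted $L^2$ perturbations of the Maxwellian of arbitrary size. The communication rate is assumed to be nonnegative, even, integrable and bounded. For every nonnegative initial density with a strictly positive diffusion coefficient, and for every square integrable control, a unique solution exists on any finite time interval and depends analytically on the data. The key step is a lower bound for the diffusion coefficient in terms of the relative entropy. For the same data, the finite-horizon tracking problem has optimal controls, and these satisfy a first order optimality system. In dimension $d\ge3$ the uncontrolled solution converges to the Maxwellian. Under an additional $L^1$ condition it does so at the rate $t^{-d/4}$, and the infinite-horizon problem is solvable as well.

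**Keywords:** nonlinear kinetic Fokker-Planck equation, large data, hypocoercivity, optimal control

**MSC codes:** 35Q83, 35Q84, 35B40, 49J20, 49K20

## 1 Introduction

This paper is concerned with the Cauchy problem
$$
\partial_tf+v\cdot\nabla_xf+(U*\rho_{vf})\cdot\nabla_vf=(U*\rho_f)\,\nabla_v\cdot(\nabla_vf+vf)+u\,\alpha\cdot\nabla_vf,\qquad f(0)=f_0, \tag{1}
$$
for $(x,v)\in\mathbb R^{2d}$, where $\rho_f=\int f\,dv$ and $\rho_{vf}=\int vf\,dv$. The scalar function $u=u(t)$ is the control, and $\alpha=\alpha(x)$ is a vector field in $L^2\cap L^\infty$. The communication rate always satisfies
$$
U\in L^1(\mathbb R^d)\cap L^2(\mathbb R^d),\qquad U(x)=U(-x)\ge0,\qquad \int_{\mathbb R^d}U\,dx=1. \tag{2}
$$

For $u\equiv0$, equation (1) is the model of Duan, Fornasier and Toscani [9] for Cucker-Smale particles [6] whose noise grows with the surrounding density. The Maxwellian $\mu(v)=(2\pi)^{-d/2}e^{-|v|^2/2}$ is an equilibrium of infinite mass. For $d\ge3$ and perturbations that are small in a high order Sobolev norm, global existence is proved in [9], together with decay at the rate $t^{-d/4}$ under further integrability conditions.

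Several results are available for large data of finite mass. Weak solutions of related models with constant diffusion are constructed in [11]. For density dependent diffusion on the torus, Shvydkoy [14, 15] treats smooth kernels that are bounded below near the origin. For bounded data with velocity moments he obtains global weak solutions, Gaussian lower bounds, exponential relaxation, and uniqueness when $\min\rho_{f_0}>0$. Rough kernels are the topic of the recent preprint [16]. Large perturbations of $\mu$ on $\mathbb R^2$ are handled in [7] by means of the relative entropy, for a kinetic-fluid system with constant diffusion. For the optimal control of other kinetic Fokker-Planck equations we refer to [2, 4].

Our starting point is the work of Breiten and Kunisch [5], who study (1) for $f_0=\mu(1+y_0)$ with $y_0\in Y=L^2(\mu\,dx\,dv)$. They construct a solution on $[0,T]$ when $y_0$ and $u$ are small [5, Theorem 10]. They obtain an optimal control when $y_0$ is small and $U\in W^{s+1,1}\cap H^s$ with $s>d/2$ [5, Theorem 12]. They leave open the uniqueness of general solutions, first order optimality conditions, the infinite horizon, and the removal of the smoothness of $U$.

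We address these four questions for initial data of arbitrary size in
$$
\mathcal P=\Big\{y_0\in Y:\ f_0=\mu(1+y_0)\ge0,\ \ \inf_{x}\,(U*\rho_{f_0})(x)>0\Big\}.
$$
Absence of vacuum refers only to the averaged density, so $\rho_{f_0}$ itself may vanish on open sets. The function $U*\rho_{f_0}$ is continuous and tends to $1$ at infinity. Hence, if $U>0$, as for the integrable Cucker-Smale rates, $\mathcal P$ contains every $y_0\in Y$ with $f_0\ge0$. For bounded $U$ and $y_0\in\mathcal P$ we prove the following.

- For every $T<\infty$ and $u\in L^2(0,T)$ there is exactly one solution in the class used in [5], and it depends analytically on $(y_0,u)$. This is our main result, Theorem 9.
- For $u\equiv0$ the perturbation stays bounded in $Y$ for all times. If $d\ge3$ it tends to zero in $Y$, and an additional $L^1$ condition gives the rate of [9] in this norm (Theorem 11).
- On finite horizons, optimal controls exist and satisfy an optimality system. For $d\ge3$ and under the $L^1$ condition they also exist on the infinite horizon (Theorems 14 and 15).

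The small, possibly sign-changing data of [5] are covered under (2) alone, with uniqueness for small controls (Proposition 4 and Theorem 14(c)). For data with vacuum, bounded $U$ and bounded controls, we prove existence but not uniqueness (Proposition 10).

The main obstacle is that the diffusion coefficient $U*\rho_f$ might vanish at a later time, whereas the control term is unbounded on $Y$ and has to be absorbed by the diffusion. Proposition 8 excludes this. Its proof combines Moser's logarithmic transform, used for kinetic equations in [10], with the dispersion of fast particles. It plays the role that the Gaussian lower bounds of [14, 15] play on the torus, and it needs no regularity of $U$ or $\alpha$.

Section 2 treats a linear equation with variable diffusion. Section 3 contains the well-posedness theory, Section 4 the long-time behavior, and Section 5 the control problem. Some technical proofs are collected in the appendix.

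**The equation for the perturbation.** As in [5], put $f=\mu(1+y)$. Define
$$
\sigma_y=\int y\mu\,dv,\qquad j_y=\int vy\mu\,dv,\qquad a_y=1+U*\sigma_y,\qquad b_y=U*j_y,
$$
so that $a_y=U*\rho_f$ and $b_y=U*\rho_{vf}$. Let $\mathcal T=\partial_t+v\cdot\nabla_x$ and $\nabla_v^*F=-\nabla_v\cdot F+v\cdot F$. Since $\nabla_vf+vf=\mu\nabla_vy$ and $\nabla_v\cdot(\mu F)=-\mu\nabla_v^*F$, problem (1) becomes
$$
\mathcal Ty+\nabla_v^*Q(y,u)=0,\quad y(0)=y_0,\qquad Q(y,u):=a_y\nabla_vy-(b_y-u\alpha)(1+y). \tag{3}
$$
When $y$ is fixed, we drop the index and write $g=1+y$, $\rho=1+\sigma$ and $w=b-u\alpha$.

**Notation.** We set $dm=\mu\,dx\,dv$ and $\langle z\rangle=(1+|z|^2)^{1/2}$. The norms of $Y$ (or $Y^d$), $L^p(\mathbb R^d)$ and $L^2(\mu\,dv)$ are $\|\cdot\|$, $\|\cdot\|_p$ and $|\cdot|_\mu$. The space $V_v=\{y\in Y:\nabla_vy\in Y^d\}$ carries the graph norm, and $\langle\cdot,\cdot\rangle$ is its pairing with $V_v'$. For $F\in Y^d$ we have $\langle\nabla_v^*F,\psi\rangle=\int F\cdot\nabla_v\psi\,dm$. For $y\in V_v$ we have $j_y=\int\nabla_vy\,\mu\,dv$. The letters $c,C$ denote positive constants that may change from line to line. The inequalities of Bessel and Young give
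$$
\|a_y-1\|_2,\ \|b_y\|_2\le\|y\|,\qquad \|a_y-1\|_\infty,\ \|b_y\|_\infty\le\|U\|_2\|y\|, \tag{4}
$$
and therefore
$$
\|Q(y,u)\|\le C(1+\|y\|)(\|y\|_{V_v}+|u|). \tag{5}
$$

## 2 The linear equation

We work in the kinetic energy space (cf. [1, 8])
$$
W(t_0,t_1)=\{y\in L^2(t_0,t_1;V_v):\ \mathcal Ty\in L^2(t_0,t_1;V_v')\},\qquad W_T=W(0,T),
$$
where $\mathcal Ty$ is taken in the sense of distributions. With the graph norm this is a Hilbert space. The following chain rule is of a standard type. A proof is included in the appendix.

**Lemma 1.** *The space $W_T$ embeds continuously into $C([0,T];Y)$. Let $\Phi\in C^1(\mathbb R)$ have a Lipschitz derivative, and let $\chi\in C^1([0,T]\times\mathbb R^{2d})$ be bounded with bounded first derivatives. Assume one of the following:*

- *$\Phi(0)=\Phi'(0)=0$;*
- *$\chi$ vanishes for large $|v|$ and, together with its first derivatives, decays exponentially in $x$.*

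*Then for $y\in W_T$ the function $t\mapsto\int\Phi(y)\chi\,dm$ is absolutely continuous, and*
$$
\frac{d}{dt}\int\Phi(y)\chi\,dm=\langle\mathcal Ty,\Phi'(y)\chi\rangle+\int\Phi(y)\,\mathcal T\chi\,dm. \tag{6}
$$

Taking $\Phi(s)=s$, one sees that elements of $W(t_0,t_1)$ and $W(t_1,t_2)$ which agree at $t_1$ combine to an element of $W(t_0,t_2)$.

**Proposition 2.** *Let $a\in L^\infty((0,T)\times\mathbb R^d)$ with $a\ge a_*>0$, and let $K\in L^2(0,T;\mathcal L(Y,Y^d))$. For all $r\in L^2(0,T;V_v')$ and $z_0\in Y$, the problem*
$$
\mathcal Tz+\nabla_v^*(a\nabla_vz-Kz)=r,\qquad z(0)=z_0, \tag{7}
$$
*has a unique solution $z\in W_T$. It satisfies $\|z\|_{W_T}\le C(\|z_0\|+\|r\|_{L^2(0,T;V_v')})$, where $C$ depends only on $T$, $a_*$ and bounds for the norms of $a$ and $K$.*

*Proof.* If $z\in W_T$ solves (7), then Lemma 1 and Young's inequality give
$$
\frac{d}{dt}\|z\|^2+a_*\|\nabla_vz\|^2\le C\big(1+\|K\|^2_{\mathcal L(Y,Y^d)}\big)\|z\|^2+C\|r\|_{V_v'}^2 .
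$$
Gronwall's inequality bounds $z$ in $L^\infty(0,T;Y)\cap L^2(0,T;V_v)$, and (7) then bounds $\mathcal Tz$. This proves the estimate and uniqueness.

For $a=1$ and $Kz=b_z$, problem (7) has a solution in $C([0,T];Y)\cap L^2(0,T;V_v)$ for all data by [5, Corollary 3 and Proposition 4]. By the equation, this solution belongs to $W_T$. Our estimate is uniform along the segment joining these coefficients to $(a,K)$. The method of continuity therefore gives existence in general. ∎

## 3 The nonlinear equation

**Definition 3.** Let $y_0\in Y$ and $u\in L^2(0,T)$. A *solution* on $[0,T]$ is a function $y\in W_T$ satisfying (3). It is *nondegenerate* if $\inf_{[0,T]\times\mathbb R^d}a_y>0$.

This notion of solution agrees with [5, Definition 8]. There, $y\in C([0,T];Y)\cap L^2(0,T;V_v)$ has to satisfy the equation in the dual of the domain of $A^*=-\nabla_v^*\nabla_v+v\cdot\nabla_x$. This domain embeds into $V_v$ and contains $C_0^\infty(\mathbb R^{2d})$ as a dense subspace, see the proof of [5, Lemma 2]. In view of (5), both definitions amount to the distributional form of (3).

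The local theory requires no sign condition.

**Proposition 4.**

*(i) A nondegenerate solution is the only solution with the same $y_0$ and $u$.*

*(ii) The set $\mathcal O_T\subset Y\times L^2(0,T)$ of data admitting a nondegenerate solution on $[0,T]$ is open and contains $(0,0)$. The solution map $\mathcal O_T\to W_T$ is real analytic.*

*(iii) If $\inf a_{y_0}>0$ and $u\in L^2(0,T)$, then a nondegenerate solution exists on $[0,\tau]$ for some $\tau>0$.*

*Proof.* For $y,\tilde y\in W_T$ and $z=y-\tilde y$ we have $Q(y,u)-Q(\tilde y,u)=a_y\nabla_vz-K_{y,\tilde y}z$, where
$$
K_{y,\tilde y}z=(b_y-u\alpha)z+b_z(1+\tilde y)-(U*\sigma_z)\nabla_v\tilde y. \tag{8}
$$
By (4), $\|K_{y,\tilde y}\|_{\mathcal L(Y,Y^d)}\le C(1+|u|+\|y\|+\|\tilde y\|_{V_v})$, which is square integrable in time. If $y$ is a nondegenerate solution and $\tilde y$ is any solution, then $z$ solves (7) with zero data. This proves (i).

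The map
$$
G:W_T\times L^2(0,T)\to L^2(0,T;V_v')\times Y,\qquad G(y,u)=\big(\mathcal Ty+\nabla_v^*Q(y,u),\,y(0)\big),
$$
is a continuous polynomial of degree two. Its derivative in $y$ is the operator in (7) with $a=a_y$ and $K=K_{y,y}$. By Proposition 2 this is an isomorphism whenever $\inf a_y>0$. The latter condition is open in $W_T$ by (4) and Lemma 1. The analytic implicit function theorem gives (ii).

For (iii), use Proposition 2 to choose some $\bar y\in W_T$ with $\bar y(0)=y_0$, and decrease $T$ until $\inf a_{\bar y}>0$. Write $G(\bar y,u)=(\bar r,y_0)$. As $\tau\to0$, we have $\bar r\mathbf 1_{(\tau,T)}\to\bar r$ in $L^2(0,T;V_v')$. For small $\tau$, the inverse function theorem thus provides $y$ close to $\bar y$ with $G(y,u)=(\bar r\mathbf 1_{(\tau,T)},y_0)$. Its restriction to $[0,\tau]$ is the required solution. ∎

The next observation replaces the compactness argument for which [5] needs smoothness of $U$.

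**Lemma 5.** *Let $y_n\rightharpoonup y$ in $W_T$ and $u_n\rightharpoonup u$ in $L^2(0,T)$. Then $y_n(t)\rightharpoonup y(t)$ in $Y$ for every $t$, and $Q(y_n,u_n)\rightharpoonup Q(y,u)$ in $L^2(0,T;Y^d)$.*

*Proof.* The first claim follows from Lemma 1. Since $a_y(x)-1$ and $b_y(x)$ are bounded linear functionals of $y\in Y$, we get $a_{y_n}\to a_y$ and $b_{y_n}\to b_y$ pointwise and boundedly on $[0,T]\times\mathbb R^d$.

Let $\psi\in C([0,T];Y^d)$. By dominated convergence, $a_{y_n}\psi$ and $b_{y_n}\cdot\psi$ converge strongly in $L^2(dt\,dm)$, and $\int(1+y_n)\alpha\cdot\psi\,dm$ converges strongly in $L^2(0,T)$. Each nonlinear term in $\iint Q(y_n,u_n)\cdot\psi\,dm\,dt$ therefore pairs a strongly convergent factor with a weakly convergent one. Such $\psi$ are dense, and $Q(y_n,u_n)$ is bounded by (5). ∎

For the global theory we add one hypothesis. It is implied by the condition $U\in H^s$, $s>d/2$, of [5].

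**Assumption 6.** $U\in L^\infty(\mathbb R^d)$.

For $y\ge-1$ define the relative entropy
$$
H(y)=\int h(y)\,dm,\qquad h(s)=(1+s)\log(1+s)-s.
$$
Note that $0\le H(y)\le\|y\|^2$. Young's inequality $sr\le h(s)+e^r-1-r\le h(s)+r^2e^{|r|}$ gives, for measurable $\phi$ and $\kappa>0$,
$$
\int|y\phi|\,dm\le\frac{H(y)}{\kappa}+\kappa\int\phi^2e^{\kappa|\phi|}\,dm. \tag{9}
$$
With $\kappa=1$ and $\phi=\psi(x)(1+|v|)$ we obtain
$$
\int|\psi|\,(|\sigma_y|+|j_y|)\,dx\le C(1+H(y)), \tag{10}
$$
where $C$ depends only on $d$ and a bound for $\|\psi\|_2+\|\psi\|_\infty$. Under Assumption 6 we may take for $\psi$ a translate of $U$, or $U*\varphi$ with $\|\varphi\|_2\le1$. This yields
$$
\|a_y-1\|_\infty+\|b_y\|_\infty+\|a_y-1\|_2+\|b_y\|_2\le C(1+H(y)). \tag{11}
$$

We next adapt the $H$-theorem for symmetric kernels (cf. [9, 11, 15]) to the controlled equation. Quotients by $g$ are set to zero on $\{g=0\}$, where $\nabla_vg=0$ almost everywhere.

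**Lemma 7.** *Let $y$ be a nondegenerate solution with $y_0\ge-1$. Then $y\ge-1$, and*
$$
H(y(t))+\frac12\int_0^t\!\!\int\frac{|a\nabla_vg-bg|^2}{ag}\,dm\,ds\le H(y_0)-\int_0^tu\int\alpha\cdot j\,dx\,ds. \tag{12}
$$
*In particular, $1+H(y(t))\le(1+H(y_0))\exp(C\|u\|_{L^1(0,t)})$ with $C=C(d,\alpha)$.*

*Proof.* Let $z=\min(g,0)$. Lemma 1 with $\Phi(s)=\frac12\min(1+s,0)^2$ gives
$$
\frac12\frac{d}{dt}\|z\|^2=\int\big(-a|\nabla_vz|^2+z\,w\cdot\nabla_vz\big)\,dm\le\frac{\|w\|_\infty^2}{4\inf a}\|z\|^2 .
$$
Since $z(0)=0$ and $\|w\|_\infty\in L^2(0,T)$, we have $z=0$.

Now let $\Phi_\varepsilon(0)=\Phi_\varepsilon'(0)=0$ and $\Phi_\varepsilon''(s)=((1+s)_++\varepsilon)^{-1}$. Lemma 1 gives
$$
\int\Phi_\varepsilon(y(t))\,dm+\int_0^t\!\!\int\frac{a|\nabla_vg|^2}{g+\varepsilon}\,dm\,ds=\int\Phi_\varepsilon(y_0)\,dm+\int_0^t\!\!\int\frac{g}{g+\varepsilon}\,w\cdot\nabla_vg\,dm\,ds .
$$
As $\varepsilon\downarrow0$, the first three terms converge monotonically. The last integrand is dominated by $|w||\nabla_vg|\in L^1(ds\,dm)$. With $I=\int g^{-1}|\nabla_vg|^2\mu\,dv$ we find
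$$
H(y(t))+\int_0^t\!\!\int(aI-b\cdot j)\,dx\,ds=H(y_0)-\int_0^tu\int\alpha\cdot j\,dx\,ds .
$$
By Cauchy-Schwarz, $|j|^2\le\rho I$ and hence $|b|^2\le a\,(U*I)$. As $U$ is even, $\int\rho|b|^2/a\,dx\le\int aI\,dx$. Thus
$$
\int\frac{|a\nabla_vg-bg|^2}{ag}\,dm=\int\Big(aI-2b\cdot j+\frac{\rho|b|^2}{a}\Big)dx\le2\int(aI-b\cdot j)\,dx,
$$
which proves (12). The last claim follows from (10) with $\psi=|\alpha|$ and Gronwall's inequality. ∎

We come to the central estimate. At each time, the entropy confines the near-vacuum region to a set of bounded measure. Fast particles arriving near a given point come from a much larger set, so most of them start outside that region.

**Proposition 8.** *Let Assumption 6 hold and let $\tau,M>0$. There is $a_*=a_*(\tau,M,d,U,\alpha)>0$ such that every solution $y\ge-1$ on $[0,\tau]$ with $\sup_tH(y(t))\le M$ and $\|u\|_{L^1(0,\tau)}\le M$ satisfies $a_{y(\tau)}\ge a_*$ on $\mathbb R^d$.*

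*Proof.* By (11), we have $0\le a\le C$, $\|a-1\|_2\le C$ and $\int_0^\tau\|w\|_\infty\,dt\le C$. These bounds and the entropy are invariant under translations in $x$, so it suffices to estimate $a(\tau,0)$. We use parameters $R\ge1$ and $\ell\ge2$. Constants $C$ depend on neither of them, and constants $C_R$ do not depend on $\ell$.

*Step 1. A differential inequality.* Put $\varepsilon=e^{-\ell}$ and
$$
\theta=\Psi(g),\qquad\Psi(s)=\frac1\ell\log\frac{1+s}{\varepsilon+s}\quad(s\ge0).
$$
Then $0\le\Psi\le1$ and $|s\Psi'(s)|\le1/\ell$. Also $\Psi''\ge\ell(\Psi')^2$, because $A^2-B^2\ge(A-B)^2$ for $A=(\varepsilon+s)^{-1}\ge B=(1+s)^{-1}$.

Fix $\eta\in C_0^\infty(B_2)$ with $0\le\eta\le1$ and $\eta=1$ on $B_1$. Set
$$
\omega=\omega_R=R^{-d}\,\eta(v/R)^2\,e^{-\langle x+(\tau-t)v\rangle},\qquad\Theta(t)=\iint\theta\omega\,dx\,dv .
$$
Then $\mathcal T\omega=0$ and $0\le\Theta\le C$. Apply Lemma 1 with $\chi=\omega/\mu$ and an extension of $s\mapsto\Psi(1+s)$. Since $w$ is independent of $v$, we have $\iint g\,w\cdot\nabla_v(\Psi'(g)\omega)=\iint\theta\,w\cdot\nabla_v\omega$. It follows that
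$$
\Theta'=\iint\Big(-a\Psi''(g)|\nabla_vg|^2\omega-a\nabla_v\theta\cdot(\nabla_v\omega+v\omega)+\theta\,w\cdot\nabla_v\omega+(w\cdot v)\,g\Psi'(g)\,\omega\Big)dx\,dv .
$$
The weight satisfies $\iint|\nabla_v\omega+v\omega|^2/\omega\le C_R$ and
$$
|\nabla_v\omega|\le\tau\omega+CR^{-d-1}\mathbf 1_{\{|v|\le2R\}}e^{-\langle x+(\tau-t)v\rangle}.
$$
The last term has integral at most $C/R$. Young's inequality now gives
$$
\Theta'+\frac\ell2\iint a|\nabla_v\theta|^2\omega\,dx\,dv\le\|w\|_\infty\Big(\tau\Theta+\frac CR\Big)+\frac{C_R}{\ell}(1+\|w\|_\infty). \tag{13}
$$
By Gronwall's inequality,
$$
\Theta(\tau)\le C\Theta(t)+\frac CR+\frac{C_R}{\ell}\qquad(0\le t\le\tau). \tag{14}
$$
Next, integrate (13) in time with $2R$ in place of $R$. Since $\omega_{2R}\ge C_R^{-1}e^{-|x|}$ for $|v|\le2R$, we get
$$
\int_0^\tau\!\!\int_{\mathbb R^d}\!\int_{B_{2R}}a|\nabla_v\theta|^2e^{-|x|}\,dv\,dx\,dt\le\frac{C_R}{\ell}. \tag{15}
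$$

*Step 2. Smallness of $\Theta$ at earlier times.* For $t\le\tau/2$, let $N_t$ be the set of all $x$ for which $a(t,x)<\frac12$, or $g(t,x,\cdot)<\frac12$ on more than half of $B_1$. We have $h(y)\ge h(-\frac12)>0$ where $g<\frac12$. The bounds on $H$ and $\|a-1\|_2$ therefore give $|N_t|\le C$. For each fixed $x$,
$$
\int\omega\,dv\le R^{-d}(\tau-t)^{-d}\int e^{-\langle z\rangle}dz\le CR^{-d}.
$$
Hence $N_t$ contributes at most $CR^{-d}$ to $\Theta(t)$.

For $x\notin N_t$ we have $\theta\le\ell^{-1}\log3$ on at least half of $B_1$. The Poincaré inequality on $B_{2R}$ yields
$$
\int_{B_{2R}}\theta\,dv\le C_R\Big(\frac1\ell+\int_{B_{2R}}|\nabla_v\theta|\,dv\Big).
$$
Moreover $a\ge\frac12$ at such points, and $\omega\le C_Re^{-|x|}\mathbf 1_{\{|v|\le2R\}}$. Cauchy-Schwarz and (15) give $\int_0^{\tau/2}\Theta\,dt\le CR^{-d}+C_R\ell^{-1/2}$. Averaging (14) over $[0,\tau/2]$, we conclude that
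$$
\Theta(\tau)\le CR^{-1}+C_R\ell^{-1/2}. \tag{16}
$$

*Step 3. The lower bound.* Fix $r$ with $\int_{B_r}U\ge\frac12$, and let $S=\{(x,v)\in B_r\times B_R:g(\tau,x,v)\le\varepsilon\}$. On $S$ we have $\theta(\tau)\ge1-\ell^{-1}\log2\ge\frac12$. Thus $|S|\le2e^{\langle r\rangle}R^d\Theta(\tau)$, and
$$
a(\tau,0)=\int U(x)g(\tau)\,dm\ge\varepsilon\Big(\min_{|v|\le R}\mu\Big)R^d\Big(\frac{|B_1|}{2}-2e^{\langle r\rangle}\|U\|_\infty\Theta(\tau)\Big).
$$
By (16), we can choose first $R$ and then $\ell$, independently of $y$, so that the last bracket is at least $|B_1|/4$. ∎

**Theorem 9.** *Let Assumption 6 hold, let $d\ge1$ and $T<\infty$. For every $y_0\in\mathcal P$ and every $u\in L^2(0,T)$, problem (3) has exactly one solution $y$ on $[0,T]$. It is nondegenerate, and $y(t)\in\mathcal P$ for all $t$. The solution map into $W_T$ is real analytic on the open set $\mathcal O_T\supset\mathcal P\times L^2(0,T)$.*

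*Proof.* Let $T^*$ be the supremum of all $t\le T$ for which a nondegenerate solution exists on $[0,t]$. By Proposition 4, $T^*>0$, and these solutions define one function $y$ on $[0,T^*)$. Lemma 7 shows that $y\ge-1$ and that $H(y)$ is bounded on $[0,T^*)$. By (11),
$$
a\le C,\qquad\|w\|_2+\|w\|_\infty\le C(1+|u|)\qquad\text{on }[0,T^*).
$$
Fix $\tau\in(0,T^*)$. Proposition 8, applied on each interval $[t-\tau,t]$, bounds $a$ from below uniformly for $t\in[\tau,T^*)$. On $[0,\tau]$ a positive lower bound holds by nondegeneracy.

Thus Proposition 2 applies on all of $(0,T^*)$ with $a=a_y$, $Kz=wz$, $r=\nabla_v^*w$ and $z_0=y_0$. Its solution coincides with $y$ on every shorter interval. Hence $y\in W(0,T^*)$, and $y$ is a nondegenerate solution on $[0,T^*]$. If $T^*<T$, Proposition 4(iii) would continue it beyond $T^*$. So $T^*=T$. The remaining claims follow from Proposition 4(i) and (ii). ∎

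Proposition 8 uses no initial lower bound on $a$. This leads to an existence result for data with vacuum, proved in the appendix. We claim neither uniqueness nor square integrability of $\nabla_vy$ up to $t=0$ in this case.

**Proposition 10.** *Let Assumption 6 hold, let $y_0\in Y$ with $y_0\ge-1$, and let $u\in L^\infty(0,T)$. There is $y\in C([0,T];Y)$ with $y(0)=y_0$ and $y(t)\in\mathcal P$ for $t>0$ which is a solution on $[\tau,T]$ for every $\tau\in(0,T)$.*

## 4 Long-time behavior

In this section $u\equiv0$, and constants may depend on $y_0$. As in [9], let $Z_1$ be the space of all $y$ with $\int\|y(\cdot,v)\|_1^2\,\mu\,dv<\infty$.

**Theorem 11.** *Let Assumption 6 hold, let $y_0\in\mathcal P$, and let $y$ be the solution for $u\equiv0$.*

*(i) For every $d\ge1$ we have $\sup_{t\ge0}\|y(t)\|<\infty$ and*
$$
\lim_{t\to\infty}\ \sup_{x_0\in\mathbb R^d}\int_{B_1(x_0)\times\mathbb R^d}y(t)^2\,dm=0.
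$$

*(ii) If $d\ge3$, then $\|y(t)\|\to0$ as $t\to\infty$.*

*(iii) If $d\ge3$ and $y_0\in Z_1$, then $\|y(t)\|\le C(1+t)^{-d/4}$ and $y\in L^2(0,\infty;V_v)$.*

The proof rests on two lemmas, both established in the appendix under the hypotheses of the theorem. The first follows from a compactness argument in the spirit of [3]. For this reason the constant in (iii) is not explicit.

**Lemma 12.** *The function $\gamma(t):=\|a(t)-1\|_\infty+\|b(t)\|_\infty$ is bounded and tends to zero as $t\to\infty$.*

For the second lemma, decompose $y=\sigma+j\cdot v+y^\perp$ and write (3) as
$$
\mathcal Ty+\nabla_v^*(\nabla_vy-b)=\nabla_v^*F,\qquad F=by-(a-1)\nabla_vy. \tag{17}
$$
Split $F=F_0+F_1$ with $F_0=\int F\mu\,dv$. A hat denotes the unitary Fourier transform in $x$. Put
$$
\lambda(\xi)=\int U(x)(1-\cos(x\cdot\xi))\,dx,\qquad\nu(\xi)=\frac{|\xi|^2}{1+|\xi|^2},
$$
so that convolution with $U$ has the symbol $1-\lambda$. The function $\lambda$ is continuous, is positive for $\xi\ne0$, and tends to $1$ at infinity. For a fixed large $r$ and $|\xi|\le1/r$, we have $\lambda\ge c\int_{B_r}U(x)(x\cdot\xi)^2dx\ge c|\xi|^2$. Hence $c\nu\le\lambda\le2$. Define
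$$
\mathfrak d=|\nabla_v\hat y^\perp|_\mu^2+\lambda|\hat j|^2+\nu|\hat\sigma|^2,\qquad\mathfrak n=|\hat F_1|_\mu^2+\frac{|\hat F_0|^2}{\lambda},\qquad\mathcal D=\int\mathfrak d\,d\xi,\qquad q=U*|y|_\mu^2 .
$$
The Gaussian Poincaré inequality reads $|y^\perp|_\mu\le|\nabla_vy^\perp|_\mu$. Together with $1\le C(\nu+(1-\lambda)^2)$ it gives
$$
\mathfrak d\ge c\nu|\hat y|_\mu^2,\qquad\|y\|_{V_v}^2\le C\big(\mathcal D+\|a-1\|_2^2+\|b\|_2^2\big). \tag{18}
$$

**Lemma 13.** *There is a function $\mathfrak e(t,\xi)$, locally absolutely continuous in $t$, with $\frac12|\hat y|_\mu^2\le\mathfrak e\le2|\hat y|_\mu^2$ and, almost everywhere,*
$$
\partial_t\mathfrak e+c\,\mathfrak d\le C\big(|\hat F|_\mu^2+|\hat F_0||\hat j|\big),\qquad\partial_t\mathfrak e+c\,\mathfrak d\le C\mathfrak n. \tag{19}
$$
*Furthermore,*
$$
\mathfrak n\le C\|y\|^2\|y\|_{V_v}^2,\qquad\int\mathfrak n\,d\xi\le C\gamma^2\mathcal D+C\int q|j|^2dx. \tag{20}
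$$

*Proof of Theorem 11.* Let $\mathcal E=\int\mathfrak e\,d\xi$, which is comparable to $\|y\|^2$.

*Step 1. Boundedness.* We have $\|F\|\le2\gamma\|y\|_{V_v}$. The first inequality in (19) thus gives $\mathcal E'+c\mathcal D\le C\gamma\|y\|_{V_v}^2$. By (11), (12) and (18), $\|y\|_{V_v}^2\le C(\mathcal D+1)$. Since $\gamma\to0$, it follows that $\mathcal E'+c\|y\|_{V_v}^2\le C$ for large $t$. Therefore $\mathcal E(t)$ and $\int_t^{t+1}\|y\|_{V_v}^2\,ds$ are bounded on $[0,\infty)$.

*Step 2. Local convergence.* For $r\in(0,1]$ let $\mathcal E_r=\int_{|\xi|>r}\mathfrak e\,d\xi$. By (18) and (19),
$$
\mathcal E_r'+cr^2\mathcal E_r\le C\gamma\|y\|_{V_v}^2 .
$$
The integral of the right side over $[t,t+1]$ tends to zero, so $\mathcal E_r(t)\to0$. The part $y_r$ of $y$ with frequencies $|\xi|\le r$ satisfies $\sup_x|y_r|_\mu^2\le Cr^d\|y\|^2$. For $0\le\psi\in L^1\cap L^\infty$ we thus have
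$$
\big\|\psi*|y(t)|_\mu^2\big\|_\infty\le C\|\psi\|_1r^d+C\|\psi\|_\infty\mathcal E_r(t).
$$
Let $t\to\infty$ and then $r\to0$. The choice $\psi=\mathbf 1_{B_1}$ completes (i), and $\psi=U$ gives $\|q(t)\|_\infty\to0$.

*Step 3. Eventual dissipation.* Let $d\ge3$. Since $\|q\|_1=\|y\|^2$ is bounded and $d/2>1$, also $\|q(t)\|_{d/2}\to0$. Split $j=j_<+j_>$ at the frequency $|\xi|=1$. The inequalities of Hölder and Sobolev give
$$
\int q|j|^2dx\le2\|q\|_{d/2}\|j_<\|_{2d/(d-2)}^2+2\|q\|_\infty\|j_>\|_2^2\le C\big(\|q\|_{d/2}+\|q\|_\infty\big)\mathcal D .
$$
By (19) and (20), $\mathcal E'+c\mathcal D\le0$ for large $t$. In particular, $\int_0^\infty\mathcal D\,dt<\infty$.

*Step 4. Decay.* We use Schonbek's Fourier splitting [13]. By (4) and (18), $\|y\|_{V_v}^2\le C(\mathcal D+\mathcal E)$. Hence (19) and (20) give
$$
\mathfrak e(t,\xi)\le2|\hat y_0(\xi)|_\mu^2+C\Big(1+\int_0^t\mathcal E^2ds\Big).
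$$
Step 3 and (18) provide $c_0>0$ such that, for large $t$ and all $r\le1$,
$$
\mathcal E'+c_0r^2\mathcal E\le c_0r^2\int_{|\xi|\le r}\mathfrak e\,d\xi .
$$
Choose $r=r(t)$ with $c_0r^2=d/t$, multiply by $t^d$, and integrate from a large time $t_1$. With $\Lambda(s)=\int_{|\xi|\le r(s)}|\hat y_0|_\mu^2\,d\xi$, the result is
$$
\mathcal E(t)\le Ct^{-d}\int_{t_1}^ts^{d-1}\Lambda(s)\,ds+Ct^{-d/2}\Big(1+\int_0^t\mathcal E^2ds\Big). \tag{21}
$$
Since $\Lambda(s)\to0$, $\mathcal E$ is bounded and $d\ge3$, this proves (ii).

If $y_0\in Z_1$, then $|\hat y_0|_\mu$ is bounded, and the first term in (21) is $O(t^{-d/2})$. Boundedness of $\mathcal E$ now gives $\mathcal E=O(t^{-1/2})$. Inserting this into (21) gives $\mathcal E=O(t^{-d/2}\log t)$. Then $\mathcal E^2$ is integrable, and (21) yields $\mathcal E=O(t^{-d/2})$. Finally, $\|y\|_{V_v}^2\le C(\mathcal D+\mathcal E)$ is integrable on $(0,\infty)$. ∎

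## 5 An optimal control problem

Let $0<T\le\infty$, $\beta>0$ and $y_{\mathrm d}\in L^2(0,T;V_v)$. Let $\mathcal U_{\mathrm{ad}}\subset L^2(0,T)$ be closed and convex with $0\in\mathcal U_{\mathrm{ad}}$. This covers the box constraints of [5] as well as the unconstrained case. We minimize
$$
\mathcal J(y,u)=\frac12\int_0^T\|y-y_{\mathrm d}\|_{V_v}^2\,dt+\frac\beta2\int_0^Tu^2\,dt \tag{22}
$$
over all pairs in which $u\in\mathcal U_{\mathrm{ad}}$ and $y$ solves (3). For $T=\infty$ this means that $y$ is a solution on every bounded interval.

**Theorem 14.** *Problem (22) has an optimal pair $(\bar y,\bar u)$ of finite cost in each of the following cases:*

*(a) $T<\infty$, Assumption 6 holds, and $y_0\in\mathcal P$;*

*(b) $T=\infty$, Assumption 6 holds, $d\ge3$, and $y_0\in\mathcal P\cap Z_1$;*

*(c) $T<\infty$, and $\|y_0\|$ is sufficiently small.*

*In cases (a) and (b), every admissible control has exactly one state. In case (b), $\|\bar y(t)\|\to0$ as $t\to\infty$.*

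In case (a) we can therefore introduce the reduced cost $J(u)=\mathcal J(y(u),u)$. With $K_{y,y}$ from (8), the linearized state operator is
$$
Lz=\mathcal Tz+\nabla_v^*(a_y\nabla_vz-K_{y,y}z).
$$

**Theorem 15.** *In case (a), $J$ is real analytic on $L^2(0,T)$. For each $u$, with $y=y(u)$, there is a unique $p\in L^2(0,T;V_v)$ such that*
$$
\int_0^T\langle Lz,p\rangle\,dt=\int_0^T(y-y_{\mathrm d},z)_{V_v}\,dt\qquad\text{for all }z\in W_T\text{ with }z(0)=0. \tag{23}
$$
*The gradient is $\nabla J(u)=\beta u-\int(1+y)\,\alpha\cdot\nabla_vp\,dm$. Every local minimizer $\bar u$, with state $\bar y$ and adjoint state $\bar p$, satisfies*
$$
\bar u=\operatorname{Proj}_{\mathcal U_{\mathrm{ad}}}\Big(\frac1\beta\int(1+\bar y)\,\alpha\cdot\nabla_v\bar p\,dm\Big). \tag{24}
$$

Identity (23) is the weak form of the adjoint equation
$$
-\mathcal Tp+\nabla_v^*(a\nabla_vp)=w\cdot\nabla_vp+v\cdot\big(U*\sigma_{(1+y)\nabla_vp}\big)-U*\sigma_{\nabla_vy\cdot\nabla_vp}+(1+\nabla_v^*\nabla_v)(y-y_{\mathrm d})
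$$
with $p(T)=0$.

*Proof of Theorem 14.* The control $u=0$ has a state of finite cost, by Theorem 9, Theorem 11(iii) or Proposition 4(ii), respectively. A minimizing sequence $(y_n,u_n)$ is therefore bounded in $L^2(0,T;V_v)\times L^2(0,T)$. By Lemma 1 and (5), every solution satisfies
$$
\Big|\frac{d}{dt}\|y\|^2\Big|\le C(1+\|y\|^2)\big(\|y\|_{V_v}^2+u^2\big). \tag{25}
$$
So $y_n$ is bounded in $L^\infty(0,T;Y)$ by Gronwall's inequality. By (5) it is then bounded in $W_{T'}$ for every finite $T'\le T$.

A subsequence of $(y_n,u_n)$ converges weakly to a pair $(\bar y,\bar u)$, with $y_n\rightharpoonup\bar y$ in each $W_{T'}$. The set $\mathcal U_{\mathrm{ad}}$ is weakly closed, and $\bar y$ solves (3) for $\bar u$ by Lemma 5. Since $\mathcal J$ is weakly lower semicontinuous, the pair is optimal.

Uniqueness of the states follows from Theorem 9. In case (b), (25) shows that $\|\bar y\|^2\in W^{1,1}(0,\infty)$, so this function tends to zero. ∎

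*Proof of Theorem 15.* Analyticity follows from Theorem 9. By Proposition 2, $L$ is an isomorphism from $\{z\in W_T:z(0)=0\}$ onto $L^2(0,T;V_v')$. Hence
$$
r\mapsto\int_0^T(y-y_{\mathrm d},L^{-1}r)_{V_v}\,dt
$$
is a bounded functional on $L^2(0,T;V_v')$. It is represented by a unique $p\in L^2(0,T;V_v)$, which is (23).

Differentiating (3) in the direction $\tilde u$ shows that $z=y'(u)\tilde u$ satisfies $Lz=-\tilde u\,\nabla_v^*((1+y)\alpha)$ and $z(0)=0$. Inserting this $z$ into (23) gives the gradient. At a local minimizer, $(\nabla J(\bar u),u-\bar u)_{L^2(0,T)}\ge0$ for all $u\in\mathcal U_{\mathrm{ad}}$, and this is equivalent to (24). ∎

## 6 Conclusion

For bounded communication rates and nonnegative densities without vacuum, equation (1) is globally well posed with no restriction on the size of the perturbation or of the control. The relative entropy bounds the diffusion coefficient from above and from below, and this reduces continuation to a linear estimate. Existence of optimal controls and first order conditions follow on finite horizons. For $d\ge3$ and data in $Z_1$, the decay estimate gives optimal controls on the infinite horizon as well.

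We have not proved uniqueness for data with vacuum, convergence in the full $Y$ norm for $d\le2$, or optimality conditions on the infinite horizon. It would also be of interest to know for which unbounded kernels Theorem 9 remains true.

## Appendix

*Proof of Lemma 1.* Integration by parts gives $\int|v|^2z^2dm=d\|z\|^2+2\int z\,v\cdot\nabla_vz\,dm$ for test functions $z$. By density, $\||v|z\|\le C\|z\|_{V_v}$ on $V_v$.

Mollification in $x$ commutes with $\mathcal T$ and converges strongly to the identity on $V_v$ and $V_v'$, hence on $W_T$. A mollified $y$ has $\partial_{x_i}y\in L^2(0,T;V_v)$. Thus $v\cdot\nabla_xy\in L^2(0,T;Y)$ and $y\in H^1(0,T;V_v')$. Reflecting at $t=0,T$ and mollifying in $t$, we see that the functions with $y,\partial_{x_i}y\in C^1([0,T];V_v)$ are dense in $W_T$.

For these functions, (6) follows from the usual chain rule and an integration by parts in $x$. The choice $\Phi(s)=s^2$, $\chi=1$ gives $\sup_t\|y(t)\|\le C\|y\|_{W_T}$, which proves the embedding.

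Now let $y_n\to y$ in $W_T$. Then $\Phi'(y_n)\chi\to\Phi'(y)\chi$ in $L^2(0,T;Y)$. This sequence is bounded in $L^2(0,T;V_v)$, so it converges weakly there. Since $\mathcal Ty_n$ converges strongly and $|\mathcal T\chi|\le C(1+|v|)$, the time-integrated form of (6) passes to the limit. ∎

*Proof of Proposition 10.* The data $(1-\frac1n)y_0$ belong to $\mathcal P$. Let $y_n$ be the corresponding solutions. By Lemma 7 and (11), $H(y_n)\le M$ and $a_n+|w_n|+\|w_n\|_2\le C$ on $[0,T]$, uniformly in $n$.

*Step 1. Diffusion for large $|x|$.* Take $U_k\in C_0^\infty$ with $|U_k|\le\|U\|_\infty$ and $U_k\to U$ in $L^2$. By (9),
$$
\|(U-U_k)*\sigma_n\|_\infty\le M/\kappa+\kappa e^{2\kappa\|U\|_\infty}\|U-U_k\|_2^2 .
$$
The continuity equation $\partial_t\sigma_n+\nabla_x\cdot j_n=0$ and (10) give $\|\partial_t(U_k*\sigma_n)\|_\infty\le C_k$. So the maps $t\mapsto a_n(t)\in L^\infty$ are equicontinuous. Also $|a_n(0)-1|\le|a_{y_0}-1|$, which tends to zero at infinity. Hence there are $\tau_0,R_0>0$ with $a_n\ge\frac12$ for $t\le\tau_0$, $|x|\ge R_0$ and all $n$.

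*Step 2. A bound in $Y$ near $t=0$.* We use a weight related to the moment lemma of Lions and Perthame [12]:
$$
\chi=\exp\Big(-\kappa_1\frac{x\cdot v}{\langle x\rangle\langle v\rangle}\Big),\qquad\kappa_1=\langle R_0\rangle^3\sup_n\|w_n\|_{L^\infty}.
$$
It is bounded above and away from zero, has bounded first derivatives, and satisfies
$$
v\cdot\nabla_x\chi\le-\kappa_1\frac{|v|^2}{\langle v\rangle\langle x\rangle^3}\chi.
$$
Dropping the index $n$, we obtain from Lemma 1
$$
\begin{aligned}
\frac12\frac{d}{dt}\int y^2\chi\,dm+\int a|\nabla_vy|^2\chi\,dm={}&\frac12\int y^2\,v\cdot\nabla_x\chi\,dm+\int\chi y\,w\cdot\nabla_vy\,dm\\
&+\int\big(y^2w\cdot\nabla_v\chi+(w\cdot v)y\chi-ay\nabla_vy\cdot\nabla_v\chi\big)\,dm .
\end{aligned}
$$
The second line is at most $\frac12\int a|\nabla_vy|^2\chi\,dm+C(1+\|y\|^2)$. By Step 1, the same bound holds for the part of $\int\chi y\,w\cdot\nabla_vy\,dm$ over $\{|x|\ge R_0\}$. The remaining part equals
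$$
\frac12\int_{\{|x|<R_0\}}y^2\,w\cdot(v\chi-\nabla_v\chi)\,dm .
$$
Since $|v|\le1+|v|^2/\langle v\rangle$, its sum with the transport term is at most $C\|y\|^2$, by the choice of $\kappa_1$. Gronwall's inequality gives
$$
\int y_n(t)^2\chi\,dm\le\int y_0^2\chi\,dm+Ct\qquad(t\le\tau_0). \tag{26}
$$

*Step 3. The limit.* By (26) and Propositions 8 and 2, $y_n$ is bounded in $W(\tau,T)$ for every $\tau>0$. A diagonal subsequence converges weakly in each of these spaces. By Lemma 5, the limit $y$ is a solution on every $[\tau,T]$. The bounds $y_n\ge-1$ and $a_n\ge a_*(\tau)$ pass to the limit, so $y(t)\in\mathcal P$ for $t>0$.

Test the equation for $y_n$ with $\psi\in C_0^\infty$ and move all derivatives onto $\psi$. This gives $|\int(y_n(t)-y_n(0))\psi\,dm|\le C_\psi t$. Thus $y(t)\rightharpoonup y_0$ as $t\to0$. Since (26) also holds for $y$, this convergence is strong. ∎

*Proof of Lemma 12.* By (11), (12) and Proposition 8, we have $H(y(t))\le H(y_0)$, $c\le a\le C$ and $|b|\le C$ for all $t\ge0$. Take any $t_n\to\infty$ and $x_n\in\mathbb R^d$, and put $y_n(t,x,v)=y(t_n+t,x_n+x,v)$ for $t\in[0,1]$. It suffices to find a subsequence along which $a_n(0,0)\to1$ and $b_n(0,0)\to0$.

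*Step 1. The limit moves by free transport.* The entropy bound makes $\{y_n(t)\}$ equi-integrable on bounded sets. Along a subsequence, $y_n(0)\rightharpoonup y_*$ in $L^1_{\mathrm{loc}}$, and $H(y_*)\le H(y_0)$ by convexity.

The dissipation in (12) is integrable on $(0,\infty)$. By Cauchy-Schwarz, $Q_n=a_n\nabla_vg_n-b_ng_n$ therefore tends to zero in $L^1((0,1)\times B)$ for every ball $B\subset\mathbb R^{2d}$. Apply (6) with $\Phi$ the identity and $\chi(s,x,v)=\psi(x+(t-s)v,v)$, where $\psi\in C_0^\infty$. It follows that for every $t\in[0,1]$,
$$
y_n(t)\rightharpoonup y_\infty(t)\ \text{ in }L^1_{\mathrm{loc}},\qquad y_\infty(t,x,v)=y_*(x-tv,v).
$$

This convergence extends to the test functions $\phi=U(x_0-x)$ and $\phi=U(x_0-x)v_i$. Indeed, apply (9) to $\phi\mathbf 1_{\{|x|+|v|>k\}}$, and let first $k\to\infty$ and then $\kappa\to\infty$. Hence $a_n$ and $b_n$ converge pointwise and boundedly to the corresponding integrals $a_\infty\ge c$ and $b_\infty$ of $y_\infty$.

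*Step 2. The limit is a local Maxwellian.* Along a further subsequence, $Q_n(t)\to0$ in $L^1_{\mathrm{loc}}$ for almost every $t$. Egorov's theorem and equi-integrability allow us to pass to the limit in $Q_n=\nabla_v(a_ng_n)-b_ng_n$. For these $t$, the function $g_\infty=1+y_\infty$ satisfies $a_\infty\nabla_vg_\infty=b_\infty g_\infty$. That is,
$$
g_\infty(t,x,v)=A_t(x)e^{k_t(x)\cdot v},\qquad A_t\ge0,\qquad k_t=b_\infty(t)/a_\infty(t)\in L^\infty .
$$

*Step 3. Rigidity.* Pick two such times $s<t$, and substitute $z=x-(t-s)v$ in the free transport relation. For almost all $(x,z)$,
$$
A_t(x)\exp\frac{k_t(x)\cdot(x-z)}{t-s}=A_s(z)\exp\frac{k_s(z)\cdot(x-z)}{t-s}.
$$
Finite entropy excludes $A_s\equiv0$. Hence $A_t>0$, and then $A_s>0$, almost everywhere. So for almost every $x$ the function
$$
z\mapsto\log A_s(z)+\frac{k_s(z)\cdot(x-z)}{t-s}
$$
is affine. Comparing $d+1$ affinely independent values of $x$ shows that $k_s$ is affine. Being bounded, it is constant, and then $\log A_s$ is affine too.

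Thus $g_\infty(s)$ is the exponential of an affine function of $(x,v)$. Such a function has finite relative entropy on $\mathbb R^{2d}$ only if it equals $1$. Therefore $y_*=0$, and $a_n(0,0)\to1$, $b_n(0,0)\to0$. ∎

*Proof of Lemma 13.* We add a cross term in the macroscopic moments to the energy, following the approach of [9]. For almost every $\xi$, the Fourier transform of (17) is a variational evolution equation in $H^1(\mu\,dv)$. We have $\nabla_vy=j+\nabla_vy^\perp$, where the last term has zero mean. Testing with $\hat y$ gives
$$
\tfrac12\partial_t|\hat y|_\mu^2+|\nabla_v\hat y^\perp|_\mu^2+\lambda|\hat j|^2\le|\hat F_0||\hat j|+|\hat F_1|_\mu|\nabla_v\hat y^\perp|_\mu .
$$
Let $\Pi=\int v\otimes v\,y^\perp\mu\,dv$, so that $|\hat\Pi|\le C|\nabla_v\hat y^\perp|_\mu$. Testing with $1$ and $v$ gives
$$
\partial_t\hat\sigma+i\xi\cdot\hat j=0,\qquad\partial_t\hat j+i\xi\hat\sigma+i\hat\Pi\xi+\lambda\hat j=\hat F_0 .
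$$
For $\Gamma=(1+|\xi|^2)^{-1}\operatorname{Re}\big(i\hat\sigma\,\xi\cdot\overline{\hat j}\big)$ we have $|\Gamma|\le|\hat y|_\mu^2$ and
$$
\begin{aligned}
\partial_t\Gamma&\le\nu|\hat j|^2-\nu|\hat\sigma|^2+\nu|\hat\sigma||\hat\Pi|+\sqrt\nu\,|\hat\sigma|\big(\lambda|\hat j|+|\hat F_0|\big)\\
&\le-\tfrac12\nu|\hat\sigma|^2+C\big(\lambda|\hat j|^2+|\nabla_v\hat y^\perp|_\mu^2+|\hat F_0|^2\big).
\end{aligned}
$$
For small $\kappa_0>0$, the function $\mathfrak e=|\hat y|_\mu^2+\kappa_0\Gamma$ satisfies the first inequality in (19). The second follows from $\lambda\le2$ and $|\hat F_0||\hat j|\le\varepsilon\lambda|\hat j|^2+|\hat F_0|^2/(4\varepsilon\lambda)$ with small $\varepsilon$.

To prove (20), note that
$$
F_0=\sigma b-(a-1)j,\qquad F_1=(j\cdot v+y^\perp)\,b-(a-1)\nabla_vy^\perp .
$$
By (4), $|\hat F_1|_\mu\le\int|F|_\mu\,dx\le2\|y\|\|y\|_{V_v}$. Since $|b|^2\le U*|j|^2\le q$, we also have $\|F_1\|^2\le C\gamma^2\mathcal D+C\int q|j|^2dx$.

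For $F_0$ we use the evenness of $U$. For every vector field $\phi$ in $L^2$ or $L^\infty$,
$$
\int F_0\cdot\phi\,dx=\iint U(x-x')\,\sigma(x)\,j(x')\cdot\big(\phi(x)-\phi(x')\big)\,dx\,dx'. \tag{27}
$$
Taking plane waves for $\phi$ and using Young's convolution inequality, we get
$$
|\hat F_0(\xi)|\le\|\sigma\|_2\|j\|_2\int U(z)|1-e^{i\xi\cdot z}|\,dz\le\sqrt{2\lambda(\xi)}\,\|y\|^2 .
$$
This completes the pointwise bound in (20).

For $\phi\in L^2$, Plancherel's theorem gives $\iint U(x-x')|\phi(x)-\phi(x')|^2\,dx\,dx'=2\int\lambda|\hat\phi|^2d\xi$. Cauchy-Schwarz in (27) and $U*\sigma^2\le q$ yield
$$
\Big|\int F_0\cdot\bar\phi\,dx\Big|^2\le2\int q|j|^2dx\int\lambda|\hat\phi|^2d\xi .
$$
Choose $\hat\phi=\hat F_0/(\lambda+\varepsilon)$ and let $\varepsilon\downarrow0$. Then $\int|\hat F_0|^2/\lambda\,d\xi\le2\int q|j|^2dx$, which completes the integral bound in (20). ∎
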